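# The Revision Clock: Asymptotically Anytime-Valid Quantile Treatment Effects with Unfinished Users and Drift

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

**Motivation.** A latency guardrail should react to the requests being served now. The CAQ method of Lu and Oh [1] monitors a quantile treatment effect (QTE) under clustering. However, it admits a user only after that user's observation window has closed, and it treats these users as identically distributed. Live traffic differs in three ways:

1. **Unfinished users** keep sending requests that depend on their earlier ones.
2. **Drift** moves the quantile, so old requests pass from one side of it to the other.
3. **Rounding** of recorded values removes the density on which the usual expansion relies.

The first two force the estimator to revise contributions that it has already counted. Its error then need not be a martingale, even in the limit, and martingale boundaries no longer give the cost of peeking.

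**Contribution.** We show that this cost is governed by an observable quantity, the **revision clock**. It accumulates the squared changes in the normalized vector of per-user residuals.

- **Validity (Theorem 1).** A boundary read at this clock has asymptotic coverage over an infinite horizon. We assume independent users, a $(2+\delta)$-moment bound on cluster sizes and nondegenerate residuals. Within-user dependence, informative cluster sizes, drift and ties are otherwise unrestricted.
- **Optimality (Theorem 2).** Take any regular experiment, meaning chiefly one with bounded clusters, a smooth density and a finite horizon. For small error levels, the least error at which *any* uniformly valid method can keep half-widths of $b$ standard errors is asymptotic to $\int b\,\phi(b)\,d\tau$. Here $\phi$ is the normal density and $\tau$ the limiting clock. Our method attains this value, including the constant.
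- **The price of drift (Theorem 3).** In regular A/A tests of the $p$-quantile, $p\ge1/2$, with one event per user, drift inflates CAQ's false-positive rate by a worst-case factor tending to $(1+p)/(1-p)$ as $\alpha\to0$. At the 95th percentile this is 39.

Earlier work treats parts of the problem. Howard and Ramdas [2] assume i.i.d. events, and Lindon [3], like [1], updates only on completed clusters. Mineiro and Howard [4] give finite-sample bands under nonstationarity for the averaged *conditional* distribution, which is a different target when events are clustered. Spotify [5] documented false positives caused by unfinished users. Lindon and Kallus [6] study totals with one delayed event per unit, show that the treatment-effect error is generally not a martingale, and use a union bound over arms. The time-uniform limit theory of [7, 8, 9] rests on a Brownian approximation. Group sequential methods allow a general covariance at a fixed number of looks [10].

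Measuring multiplicity by the size of a curve on a sphere goes back to Hotelling and Naiman [11], whose curves are smooth. The integral $\int b\,\phi(b)$ is that of the Kolmogorov–Erdős test and of the extreme-value theory of locally stationary Gaussian processes [12]. To our knowledge, the estimated clock, its uniform validity, its optimality and the drift constant are new.

## 2. Setup and Method

**Setup.** The record of user $i$ consists of an arm $A_i\in\{0,1\}$ and events with times $T_{ij}$ and values $X_{ij}$. Looks occur at nonrandom times $1=t_1<t_2<\cdots$, possibly infinitely many and as dense as desired. Let $N_i(t)$ count user $i$'s events by time $t$, and put $\hat n_t=\sum_iN_i(t)$ and $n_t=\mathbb E\hat n_t<\infty$.

Let $\Lambda^a_t(x)$ be the expected number of arm-$a$ events by time $t$ with value at most $x$. For $p\in(0,1)$, let $Q^a_t$ be the $p$-quantile of $\Lambda_t^a/\Lambda^a_t(\infty)$. The estimand is the QTE of all traffic so far,
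$$\Delta_t=Q^1_t-Q^0_t .$$
Its estimate $\hat\Delta_t$ is the difference of the pooled sample quantiles $\hat Q^a_t$.

To break ties, attach an independent uniform mark to each value and order the pairs lexicographically. Thresholds also carry marks, which are ignored when subtracting. The mark of $Q_t^a$ is chosen so that $\Lambda^a_t(Q^a_t)=p\Lambda^a_t(\infty)$. Define residuals and scores by
$$Y^a_i(t,x)=\mathbf 1\{A_i=a\}\sum_{j:T_{ij}\le t}\big(\mathbf 1\{X_{ij}\le x\}-p\big),\qquad S^a(t,x)=\sum_iY_i^a(t,x).$$
We omit $x$ when $x=Q^a_t$. Thus $\mathbb ES^a(t)=0$, although individual residuals need not be centered.

*Standing assumptions.* We consider sequences of experiments, indexed by $m$, in which records are independent across users and $n_1\to\infty$. There are constants $q>2$, $B<\infty$ and $\epsilon>0$, unknown to the analyst and free of $m$, such that at every look and in both arms
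$$\sum_i\mathbb EN_i(t)^q\le Bn_t,\qquad \sum_i\mathbb EY^a_i(t)^2\ge\epsilon n_t. \tag{1}$$

A method reporting sets $C_t$ is **valid at level $\alpha$** if, along every such sequence,
$$\limsup_{m\to\infty}\mathbb P(\Delta_t\notin C_t\text{ at some look})\le\alpha .$$
The experiment may change with $m$, so this guarantee is uniform.

The setting of [1], with $q$ moments, is recovered by stamping each event with the time its user's window closes. One may also fix all potential events and let only the assignments be random, independently and with constant probability. Then $\Delta_t$ is the finite-population QTE, whatever outages or daily cycles the users share.

**Boundary.** Choose a block length $h\in(0,4]$ and a continuous nondecreasing $b:[0,\infty)\to[1,\infty)$. We require that $b$ be linear on each $[jh,(j+1)h]$ and that $\liminf_{\tau\to\infty}b(\tau)^2/\log\tau>2$. With $\bar\Phi$ the normal tail, its budget is
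$$\alpha(b)=\sum_{j\ge0}\alpha_j,\qquad \alpha_j=\int_{jh}^{(j+1)h}b\,\phi(b)\,d\tau+2\bar\Phi\big(b(jh)\big)+2\bar\Phi\big(b((j+1)h)\big). \tag{2}$$

**Two-arm.** We combine the two scores with nonnegative weights $w_t=(w^0_t,w^1_t)\neq0$. These may be any functions of a pilot sample, to which each user belongs independently with probability $\pi$. Pilot users also count in the main statistic.

> **Algorithm 1: revision-clock confidence sequence.** Inputs: $p$, $h$, $b$, weights, and a tolerance $\eta\ge0$. At each look $t$:
>
> 1. Form the vectors $\hat Y^a(t)=(Y_i^a(t,\hat Q^a_t))_i$ and $\hat Y(t)=w^1_t\hat Y^1(t)-w^0_t\hat Y^0(t)$. Put $\hat u_t=\hat Y(t)/\|\hat Y(t)\|$, using the Euclidean norm and $0/0=0$.
> 2. Starting from $\hat\tau_1=0$, maximize over earlier looks to get
> $$\hat\tau_t=\max_{s<t}\Big\{\hat\tau_s+\big(\min\{\|\hat u_t-\hat u_s\|^2,h\}-\eta\big)_+\Big\}. \tag{3}$$
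> 3. Report the set $C_t$ of differences $x_1-x_0$ such that
> $$|w^1_tS^1(t,x_1)-w^0_tS^0(t,x_0)|\le b(\hat\tau_t)\|\hat Y(t)\|,\qquad |S^a(t,x_a)|\le\|\hat Y^a(t)\|\log\hat n_t\quad(a=0,1). \tag{4}$$

The second constraint only localizes the two quantiles, a device familiar from projection inference [13]. The weights affect the width but not the validity.

**One-arm.** With $w_t=(0,1)$, the first constraint gives an order-statistic interval for $Q^1_t$. Up to rounding and variance conventions it is CAQ's interval, with the boundary read at $\hat\tau_t$ instead of the user count.

## 3. Results

**Results (Validity).**

**Theorem 1.** *If $\eta\to0$ and $\pi\to0$ as $m\to\infty$, Algorithm 1 is valid at level $\alpha(b)$. More precisely, under the standing assumptions, the probability that $(Q^0_t,Q^1_t)$ violates (4) at some look has limit superior at most $\alpha(b)$.*

For example, take $h=4$ and interpolate $\sqrt{2.86^2+\tau}$ between the knots. Then (2) gives $\alpha(b)<0.05$. The exact Brownian boundary of this shape is $\sqrt{2.795^2+\tau}$ [14], so the generality costs at most 2.4% in the boundary.

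**Results (Optimality).** A **regular experiment** draws $m$ i.i.d. records, timestamps included, from a fixed law $\nu$. Its looks form nested finite grids that become dense in $[1,H]$. Dropping the index $i$, we require:

- **(R1)** $N(H)$ is bounded, $n(t)=\mathbb EN(t)$ is Lipschitz, and $\mathbb EY^a(t)^2>0$ on $[1,H]$.
- **(R2)** On some strip $|x-Q^a_t|\le c$, the derivative $\partial_x\Lambda^a_t(x)/m$ is bounded away from zero and Lipschitz in $(t,x)$. Its value at $x=Q^a_t$ is denoted $f_a(t)$.
- **(R3)** The correlation $\rho(s,t)$ of $\psi(t)=Y^1(t)/f_1(t)-Y^0(t)/f_0(t)$ satisfies $|\rho(s,t)|<1$ for $s\ne t$.

Drift and within-user dependence of either sign remain allowed. Put $\sigma(t)^2=\mathbb E\psi(t)^2$, and let $Z$ be the centered Gaussian process with covariance $\rho$.

A user's residual $Y^a(t)$ is a step function of $t$. It jumps when the user sends an event and when the quantile passes one of the user's old events. Let $j_a(t)\,dt$ be the expected sum of its squared jumps in $dt$ (see Lemma B.1). The limiting clock is
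$$\tau(t)=\int_1^tv(s)\,ds,\qquad v=\frac{j_0/f_0^2+j_1/f_1^2}{\sigma^2}. \tag{5}$$

In regular experiments we take $\eta=\pi=1/\log m$. The weight $w^a_t$ is the gap between the pilot's arm-$a$ sample quantiles at levels $p\pm m^{-1/4}$, divided by the pilot's arm-$a$ event count.

**Theorem 2.** *Fix a regular experiment.*

*(a) There is a continuous function $\tau_h$ such that, uniformly over looks, $\hat\tau_t=\tau_h(t)+o_P(1)$ and the endpoints of $C_t$ are*
$$\hat\Delta_t\pm b(\tau_h(t))\,\sigma(t)/\sqrt m+o_P(m^{-1/2}).$$
*As $h\to0$, $\tau_h\to\tau$ uniformly.*

*(b) Let $\beta>0$ be continuous. Suppose a method is valid at level $\alpha$ and, in this experiment, its sets have diameter at most $2\{\beta(t)+o_P(1)\}\sigma(t)/\sqrt m$ uniformly over looks. Then*
$$\alpha\ge\mathbb P\big(\exists t\in[1,H]:|Z_t|>\beta(t)\big).$$

*(c) Suppose $\tau(H)>0$. Let $\alpha_{\min}$ be the infimum of the levels of all methods as in (b) with $\beta=b\circ\tau_h$. Along any sequence of boundaries with $h\to0$, $hb(0)^2\to\infty$ and $b^2$ uniformly Lipschitz,*
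$$\alpha_{\min}\ \sim\sum_{j:\,jh\le\tau_h(H)}\alpha_j\ \sim\ \int_0^{\tau(H)}b\,\phi(b)\,d\tau .$$

The middle term is the budget that Algorithm 1 has spent by the horizon. In this limit, no valid method can match its widths and save a fixed fraction of that budget.

Table 1 evaluates the clock, with $r=1-p$. Positively correlated unfinished users make peeking cheaper than their event count suggests. With single events, drift in either direction makes it more expensive.

| Regular A/A traffic | Clock increment $d\tau$ |
|---|---|
| $K$ completed i.i.d. users | $d\log K$ |
| Unfinished users sending events one at a time, constant quantile | $d\log n\,/\,\mathrm{deff}(t)$ |
| One event per user; a fraction $e(t)$ of current arrivals exceeds $Q_t$ | $\big(2\max\{e/r,(1-e)/p\}-1\big)\,d\log n$ |

*Table 1: The design effect is $\mathrm{deff}(t)=\sum_a\mathbb EY^a(t)^2/\{pr\,n(t)\}$. The first two rows follow from (5), and the third from (C.1).*

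**Results (Drift).** Consider regular experiments with at most one event per user, in which the arm is a fair coin independent of the event. Then $\Delta_t\equiv0$. In the **rising trend**, the event time is uniform on $[0,H]$ and the value equals the time.

Tune two-arm CAQ so that its boundary is $\beta_\alpha(\hat n_t/n_1)$, where
$$\beta_\alpha(s)^2=(1+1/s)\log\{(1+s)/\alpha^2\}.$$
Let $\mathrm{FPR}_\nu(\alpha)$ be the limit superior, as $m\to\infty$, of its probability of ever rejecting.

**Theorem 3.** *Let $p\ge1/2$, and restrict to these experiments.*

*(a) Fix $n(H)/n(1)$ and a continuous $\beta$. The probability $\mathbb P\{\exists t:Z_t>\beta(n(t)/n(1))\}$ is smallest without drift and largest under the rising trend.*

*(b) With the supremum over all such experiments and horizons,*
$$\lim_{\alpha\to0}\ \sup_\nu\frac{\mathrm{FPR}_\nu(\alpha)}{\alpha}=\frac{1+p}{1-p}.$$

*(c) For fixed $\alpha$, $\sup_\nu\mathrm{FPR}_\nu(\alpha)\to1$ as $p\to1$. At $p=0.99$ and $\alpha=0.05$ it exceeds $1/3$.*

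This does not contradict [1], whose assumptions exclude drift.

## 4. Discussion

A platform can count each event as it arrives, without modeling dependence or drift, if it reads its boundary at the revision clock. For completed i.i.d. users this clock reduces to the logarithm of the sample size.

The guarantees have limits. Coverage is asymptotic in the amount of data at the first look. The matching lower bound requires a regular experiment and small $\alpha$. Interference between users, and clusters that grow so much that (1) fails, are not covered.

## Appendix A: Validity

Positive constants $c,C$ may change from line to line and never depend on $m$. We use three published inequalities.

- *Slepian* [A]. For centered Gaussian vectors with fixed variances, raising correlations cannot increase $\mathbb P(\exists k:Z_k\ge u_k)$.
- *Anderson* [B]. Increasing the covariance of a centered Gaussian vector in the positive semidefinite order cannot increase the probability of a symmetric convex set.
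- *Klein–Rio* [C]. Let $G=\sup_f\sum_if_i(\xi_i)$ over a countable family, with the $\xi_i$ independent. If the terms are centered and bounded in absolute value by $M$, and each sum has variance at most $V$, then
$$\mathbb P(G\ge\mathbb EG+x)\le\exp\{-x^2/(2V+4M\,\mathbb EG+3Mx)\}.$$

The comparison process in the first lemma is Slepian's, and its crossing probabilities are classical [D]. We derive the form needed here.

**Lemma A.1.** *Let $0<\ell\le4$, let $b$ be linear on $[0,\ell]$, and put $J=\frac12\int_0^\ell b\,\phi(b)$. Let $X$ be the continuous centered Gaussian process on $[0,\ell]$ with covariance $1-|s-t|/2$. Then*
$$J\le\mathbb P\big(\exists s:X(s)\ge b(s)\big)\le J+\bar\Phi(b(0))+\bar\Phi(b(\ell)).$$

*Proof.* Write $X(s)=M+W(s)-D/2$, where $W$ is Brownian motion, $D=W(\ell)$, and $M\sim\mathcal N(0,1-\ell/4)$ is independent of $W$. Put $c_0=b(0)-M$, $c_1=b(\ell)-M$ and $\delta=b(\ell)-b(0)$. The gaps to the boundary at the two ends are $x=c_0+D/2$ and $y=c_1-D/2$. By the Brownian bridge formula, the crossing probability is
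$$\mathbb P(x\le0\text{ or }y\le0)+\mathbb E[e^{-2xy/\ell};\,x,y>0].$$
Let $\phi_\ell$ be the $\mathcal N(0,\ell)$ density. The terms in $D^2$ cancel in $e^{-2xy/\ell}\phi_\ell(D)$. With an oriented integral, this gives
$$\mathbb E[e^{-2xy/\ell};\,x,y>0]-\mathbb E[e^{-2xy/\ell};\,x,y<0]=\mathbb E\int_{-2c_0}^{2c_1}\frac{e^{-(2c_0c_1+\delta z)/\ell}}{\sqrt{2\pi\ell}}\,dz=\frac\ell\delta\,\mathbb E[\phi_\ell(2c_0)-\phi_\ell(2c_1)].$$
Since $\mathbb E\phi_\ell(2u-2M)=\phi(u)/2$, this equals $J$; the case $\delta=0$ follows by continuity. The subtracted expectation lies between $0$ and $\mathbb P(x<0,y<0)$, which gives both bounds. ∎

Now let $Z_k$ be jointly Gaussian standard normals, and let $\tau_k\ge0$ satisfy $\min\{\mathbb E(Z_k-Z_l)^2,h\}\le|\tau_k-\tau_l|$. Within a block $[jh,(j+1)h)$ their correlations are at least $1-|\tau_k-\tau_l|/2$. Slepian's inequality and a union bound over blocks and signs give
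$$\mathbb P\big(\exists k:|Z_k|\ge b(\tau_k)\big)\le\alpha(b). \tag{A.1}$$

**Lemma A.2.** *For independent finite random measures $\mu_i$ with total masses $|\mu_i|$, and a class of sets $R$ of bounded VC dimension,*
$$\mathbb E\sup_R\Big|\sum_i\{\mu_i(R)-\mathbb E\mu_i(R)\}\Big|\le C\Big(\sum_i\mathbb E|\mu_i|^2\Big)^{1/2}.$$

*Proof.* Symmetrize and condition on the $\mu_i$. The squared distance between $R$ and $R'$ for the resulting Rademacher process is at most $\sum_i|\mu_i|\,\mu_i(R\triangle R')$. This is the mass of $R\triangle R'$ under a measure of total mass $\sum_i|\mu_i|^2$. The polynomial covering bound for VC classes and Dudley's entropy integral [E] give $C(\sum_i|\mu_i|^2)^{1/2}$. Apply Jensen's inequality. ∎

We apply this to quadrants in the (time, value) plane and to products of two quadrants.

**Proof of Theorem 1.** Normalize $\|w_t\|=1$ and define
$$\Gamma^a(s,t)=\sum_i\mathbb EY^a_i(s)Y^a_i(t),\qquad \sigma_t^2=\sum_a(w^a_t)^2\Gamma^a(t,t)\in[\epsilon n_t,Bn_t],$$
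$$G_t=\frac{w^1_tS^1(t)-w^0_tS^0(t)}{\sigma_t},\qquad \rho_m(s,t)=\frac{\sum_aw^a_sw^a_t\Gamma^a(s,t)}{\sigma_s\sigma_t}.$$
No cross terms appear, because $Y_i^0(s)Y_i^1(t)=0$.

*Step 1: epochs and truncation.* Partition the looks into epochs $I_1,I_2,\dots$. Epoch $k$ starts at the first unassigned look, where $n_t=:m_k$, and continues while $n_t<2m_k$. Thus $m_1\to\infty$ and $m_{k+1}\ge2m_k$.

Fix $\gamma\in(1/q,1/2)$. When working in epoch $k$, delete users with $\sup_{t\in I_k}N_i(t)>m_k^\gamma$. Let $\Omega$ be the event that no user is deleted in any epoch. By (1),
$$\mathbb P(\Omega^c)\le2B\sum_km_k^{1-q\gamma}\to0 .$$
Deletion changes the mean of a score by at most $2Bm_k^{1-(q-1)\gamma}\le 2Bm_k^\gamma$. For $s\in I_j$, $t\in I_k$ and $j\le k$, Cauchy–Schwarz shows that it changes $\Gamma^a(s,t)$ by at most $C\sqrt{m_jm_k}\,m_k^{-(q-2)\gamma/2}$.

*Step 2: size of the scores.* Put $R_t^2=\sum_aS^a(t)^2/\Gamma^a(t,t)$, so that $|G_t|\le R_t$ for any weights. The variable $R_t$ is a supremum, over unit directions in $\mathbb R^2$, of sums of independent terms with total variance at most 1. After deletion the terms are bounded by $Cm_k^{\gamma-1/2}$. Lemma A.2 bounds the expected supremum over $I_k$ by a constant. Klein–Rio therefore gives, uniformly in $k$ and $0\le x\le\log m_k$,
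$$\mathbb P\big(\Omega,\ \sup_{I_k}R_t\ge C+x\big)\le\exp\{-x^2/(2+o(1))\}. \tag{A.2}$$
Taking $x=\frac13\log m_k$ and summing over $k$ shows that, with probability tending to one, $R_t\le\frac12\log n_t$ at all looks. Lemma A.2 also gives $\mathbb E\sup_t|\hat n_t/n_t-1|\le C\sum_km_k^{-1/2}\to0$.

*Step 3: the estimated clock runs fast enough.* The product $Y_i^a(s)Y_i^a(t)$ is a linear combination of counts of pairs of user $i$'s events in products of quadrants. Apply Lemma A.2 to these pairs, after deletion. Over $I_j\times I_k$ with $j\le k$, the expected largest deviation of $\sum_iY_i^a(s)Y_i^a(t)$ from its mean is at most $Cm_k^\gamma\sqrt{m_j}$. After division by $\sqrt{m_jm_k}$, these bounds sum over $j\le k$ to $O(m_1^{\gamma-1/2})$.

Next, the differences $\hat Y_i^a(t)-Y^a_i(t)$ all have the same sign. Their sum has absolute value at most $|S^a(t)|+1$, and on $\Omega$ each has absolute value at most $m_k^\gamma$. On the events of Step 2, their sum of squares is thus at most $Cm_k^{\gamma+1/2}\log m_k$.

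Combining these bounds gives, for any weights,
$$\sup_t\big|\|\hat Y(t)\|/\sigma_t-1\big|+\sup_{s,t}\big|\langle\hat u_s,\hat u_t\rangle-\rho_m(s,t)\big|=O_P(m_1^{-c}). \tag{A.3}$$
By (A.3) for single-arm weights and Step 2, the true quantiles satisfy the second constraint in (4) at all looks, with probability tending to one.

Choose constants $e_m\to0$ that bound the left side of (A.3) with probability tending to one. Define $\tau^*$ by recursion (3), using $2-2\rho_m(s,t)$ as the squared distance and $\eta+2e_m$ as the tolerance. Then $\tau^*$ depends only on the pilot, $\hat\tau\ge\tau^*$ with probability tending to one, and
$$\min\{2-2\rho_m(s,t),h\}\le|\tau^*_t-\tau^*_s|+\eta+2e_m. \tag{A.4}$$
It remains to bound the probability of a *crossing*, meaning $|G_t|>(1-e_m)b(\tau_t^*)$ at some look.

*Step 4: late epochs.* For $s<t$, Hölder's inequality and (1) give $\sum_i\mathbb EN_i(s)N_i(t)\le Bn_s^{1-1/q}n_t^{1/q}$. Hence
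$$|\rho_m(s,t)|\le(B/\epsilon)(n_s/n_t)^{1/2-1/q}.$$
By (A.4), for large $m$ the clock gains a fixed positive amount over a fixed number of epochs. So for large $k$ we have $\tau^*_t\ge ck$ on $I_k$, and therefore $b(\tau^*_t)^2\ge(2+c)\log k$ there. By (A.2), for large $k_0$ the probability of a crossing after epoch $k_0$ is at most $\sum_{k>k_0}k^{-1-c}+o(1)$.

*Step 5: equicontinuity without a density.* The equations defining $Q^a_s$ and $Q^a_t$ imply, for $s<t$,
$$|\Lambda^a_s(Q^a_t)-\Lambda^a_s(Q^a_s)|\le n_t-n_s. \tag{A.5}$$
In expectation, then, no more old events change sides than new events arrive.

Split $I_k$ into at most $\lceil1/\delta\rceil$ runs of consecutive looks, on each of which $n_t$ varies by at most $\delta m_k$. By (A.5), the arm-$a$ events whose contributions change during a run lie in a nonrandom region $D$ of expected count at most $3\delta m_k$. Let $N_i(D)$ count user $i$'s events there. Hölder's inequality gives
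$$\sum_i\mathbb EN_i(D)^2\le C\delta^{(q-2)/(q-1)}m_k.$$

Fix $\zeta>0$ and take $\delta$ small. By Lemma A.2 and Klein–Rio, the probability that $S^a$ varies by more than $\zeta\sqrt{m_k}$ on a given run is at most $2\exp(-c\zeta^2\delta^{-c})+o(1)$. The sum over runs vanishes as $m\to\infty$ and then $\delta\to0$. The same holds for the centered sum over any fixed subset of users. Also, $\Gamma^a(t,t)^{1/2}$ varies by at most $C\delta^c\sqrt{m_k}$ on a run.

The centered sum over the pilot has second moment at most $\pi Bn_t$ at each look. By the equicontinuity just proved, it is $o_P(\sqrt{m_k})$ uniformly on $I_k$. Let $G'_t$ be the version of $G_t$ formed from centered sums over the non-pilot users, with the same $\sigma_t$. Then $G_t-G'_t=o_P(1)$ uniformly on the first $k_0$ epochs.

*Step 6: early epochs.* Subdivide each run of the first $k_0$ epochs into cells on which $w_t$ varies by at most $\delta$. The number of cells is bounded in $m$. Let $s_l$ be the first look of cell $l$. The function $b(\tau^*_t)$ is nondecreasing in $t$. So by Steps 2 and 5, for small $\delta$ and outside an event of probability $\zeta+o(1)$, an early crossing implies
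$$|G'_{s_l}|\ge b(\tau^*_{s_l})-2\zeta\quad\text{for some }l. \tag{A.6}$$

Condition on any sequence of pilot sets and pilot records. This fixes the weights, the cells and $\tau^*$. Pass to a subsequence along which the number of cells is constant and the following converge: the matrix $\rho_m(s_l,s_{l'})$, the covariance matrix of $(G'_{s_l})$, and each $\tau^*_{s_l}$ in $[0,\infty]$. Cells whose clock tends to infinity contribute nothing in the limit.

By (1), Lyapunov's condition holds, so $(G'_{s_l})$ has a centered Gaussian limit. Its covariance is at most $\lim\rho_m$ in the positive semidefinite order, because variances are at most second moments. By Anderson's inequality, (A.4) and (A.1), the conditional probability of (A.6) has limit superior at most $\alpha(b-2\zeta)$. The pilot outcomes were arbitrary, so the same bound holds unconditionally.

The growth condition on $b$ and dominated convergence give $\alpha(b-2\zeta)\to\alpha(b)$. Let $\zeta\to0$ and then $k_0\to\infty$. ∎

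## Appendix B: Interval width and optimality

Fix a regular experiment and put $d(s,t)=2-2\rho(s,t)=\mathbb E(Z_s-Z_t)^2$. The first lemma says that $Z$ is locally Brownian at almost every time at which $v>0$, whatever the dependence and drift.

**Lemma B.1.** *The speed $v$ in (5) exists and is bounded. There are uniformly bounded functions $g_\delta\ge0$, decreasing to zero almost everywhere as $\delta\downarrow0$, such that*
$$\Big|d(s,t)-\int_s^tv\Big|\le\int_s^tg_\delta\qquad\text{whenever }0<t-s\le\delta\le1 .$$

*Proof.* By (A.5) and (R1), $\mathbb E|Y^a(t)-Y^a(s)|\le C|t-s|$. So $Y^a$ has finite expected variation along the dyadic times. Since $N(H)$ is bounded, $Y^a$ takes values in a finite set. It therefore has a modification that is a step function, with at most $C(t-s)$ expected jumps in $(s,t]$. In particular, $j_a$ exists and is bounded.

On a path with no two jumps within $\delta$ of each other, $(Y^a(t)-Y^a(s))^2$ equals the sum of squared jumps in $(s,t]$. On any other path the two differ by at most $C$ times the number of jumps in $(s,t]$. The expected number of jumps contributed by these other paths has a bounded density $g^a_\delta$. It decreases to zero almost everywhere, because each path has finitely many jumps.

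By (A.5) and (R2), $Q^a_t$ is Lipschitz. Hence so are $f_a$, $\sigma$ and $1/(f_a\sigma)$. It follows that
$$d(s,t)=\sum_a\frac{\mathbb E(Y^a(t)-Y^a(s))^2}{f_a(t)^2\sigma(t)^2}+O(|t-s|^2).$$
Take $g_\delta=C(g_\delta^0+g_\delta^1+\delta)$. ∎

In particular $d(s,t)\le C|t-s|$, so $Z$ has continuous paths. Also $\mathbb EY^a(t)^2$ is continuous and positive, so the standing assumptions hold.

**Proof of Theorem 2(a).**

*Step 1: weights.* By Lemma A.2 and (R2), the pilot quantiles are uniformly within $O_P((\pi m)^{-1/2})$ of their targets. The pilot counts have relative error of the same order. After removing the common factor $2m^{-1/4}/(\pi m)$, we obtain $w^a_t=\{1+O_P(m^{-1/5})\}/f_a(t)$ uniformly.

*Step 2: clock.* Let $\tau_h(t)$ be the supremum of $\sum_l\min\{d(s_{l-1},s_l),h\}$ over partitions of $[1,t]$. The function $\sqrt d$ is a metric bounded by 2. Cutting a partition at $s$ therefore gives $0\le\tau_h(t)-\tau_h(s)\le C\sqrt{t-s}$, uniformly in $h$.

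By (A.3) and Step 1, $\|\hat u_t-\hat u_s\|^2=d(s,t)+o_P(\eta)$ uniformly. Induction in (3) gives $\hat\tau_t\le\tau_h(t)$ at all looks, with probability tending to one. Conversely, approximating any fixed partition by looks shows that $\hat\tau$ is at least that partition's sum, less $o_P(1)$. Monotonicity and the continuity of $\tau_h$ make the convergence uniform.

Applying Lemma B.1 to fine partitions gives $\tau_h\ge\tau$. Any partition has at most $H/\delta$ intervals longer than $\delta$, so $\tau_h\le\tau+\int_1^Hg_\delta+hH/\delta$. Hence $\tau_h\to\tau$ uniformly as $h\to0$.

*Step 3: endpoints.* By Lemma A.2 and (R2), with probability tending to one the second constraint in (4) forces $|x_a-Q^a_t|\le C\log m/\sqrt m$. Uniformly on this range,
$$S^a(t,x)=S^a(t)+mf_a(t)(x-Q^a_t)+o_P(\sqrt m). \tag{B.1}$$
For the mean this is Taylor's theorem. For the centered part, repeat Step 5 of Appendix A on time intervals $[s,s+\delta]$, enlarging $D$ by the earlier events with values within $C\delta$ of $Q^a_s$. The expected count of $D$ is still $O(\delta m)$.

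Taking $x=\hat Q^a_t$ in (B.1) gives
$$\hat\Delta_t-\Delta_t=-m^{-1}\sum_i\psi_i(t)+o_P(m^{-1/2}). \tag{B.2}$$
The first constraint in (4) now reads
$$|\sqrt m(x_1-x_0-\hat\Delta_t)+o_P(1)|\le b(\tau_h(t))\sigma(t)+o_P(1).$$
This bounds $C_t$ from outside. Choosing $x_0=\hat Q^0_t$ and varying $x_1$ attains both endpoints up to $o_P(m^{-1/2})$. ∎

**Proof of Theorem 2(b).** Fix looks $s_1,\dots,s_J$. The vector $\boldsymbol\psi=(\psi(s_l))_l$ is bounded and centered; let $\Sigma$ be its covariance. For $\theta\in\mathbb R^J$, define
$$d\nu_\theta=(1-\theta^\top\boldsymbol\psi/\sqrt m)\,d\nu .$$
This changes $\mathbb EY^a(t,x)$ by $-\mathbb E[Y^a(t,x)\,\theta^\top\boldsymbol\psi]/\sqrt m$. By (R2), the quantiles move by $O(m^{-1/2})$ uniformly in $t$, so the standing assumptions still hold. Solving for the new quantiles shows that the perturbed QTE satisfies $\sqrt m(\Delta^\theta_{s_l}-\Delta_{s_l})\to(\Sigma\theta)_l$. This submodel is locally asymptotically normal, and the QTE vector has efficient influence function $-\boldsymbol\psi$ in it.

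By contiguity, the diameter bound persists under $\nu_\theta$. Let $M_l$ be the midpoint of the method's set at $s_l$. Validity gives, for every $\theta$ and $\zeta>0$,
$$\limsup_m\mathbb P_\theta\big(\exists l:\sqrt m\,|M_l-\Delta^\theta_{s_l}|>(\beta(s_l)+\zeta)\sigma(s_l)\big)\le\alpha .$$

We now use the local asymptotic minimax theorem [F, Theorem 25.21]. For any estimator and subconvex loss, it states that the supremum over finite sets of $\theta$ of the limit inferior of the maximal risk is at least the expected loss of $\mathcal N(0,\Sigma)$. The indicator of the complement of a closed symmetric box is subconvex. Hence $\alpha\ge\mathbb P(\exists l:|Z_{s_l}|>\beta(s_l)+\zeta)$. Let $\zeta\to0$ and let the looks become dense. ∎

**Lemma B.2.** *Suppose $\tau(H)>0$. Along any sequence of positive functions $\beta$ on $[1,H]$ with $\min\beta\to\infty$ and $\beta^2$ uniformly equicontinuous,*
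$$\mathbb P\big(\exists t:|Z_t|>\beta(t)\big)\ge(1-o(1))\int_1^H\beta\,\phi(\beta)\,v\,dt .$$

*Proof.* Let $X$ be the continuous stationary Gaussian process with covariance $(1-|s|/2)_+$. Let $F\subset[0,\zeta]$ be compact, with Lebesgue measure $|F|$. If $X(s_0)>u$ for some $s_0\in[0,2]$, then $\max_{F+y}X>u$ for every $y\in s_0-F\subset[-\zeta,2]$. Fubini's theorem, stationarity and the lower bound in Lemma A.1 give
$$\mathbb P\big(\max_FX>u\big)\ge\frac{|F|}{2+\zeta}\,u\phi(u). \tag{B.3}$$

By Lemma B.1 and Lebesgue differentiation, $d(s,t)/|\tau(s)-\tau(t)|\to1$ as $s\to t$, for almost every $t$ with $v(t)>0$. By Egorov's theorem, for small $\zeta>0$ we can choose finitely many disjoint compact sets $E_l$ such that:

- together they carry all but $\zeta$ of the measure $v\,dt$;
- on each, $\tau$ and every $\beta^2$ in the sequence vary by at most $\zeta$;
- on each, $(1-\zeta)|\tau(s)-\tau(t)|\le d(s,t)\le1$.

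Compare $Z_t$ on $E_l$ with $X((1-\zeta)\tau(t))$. With $u_l=\max_{E_l}\beta$, Slepian's inequality and (B.3) give, for each sign,
$$\mathbb P\big(\max_{E_l}\pm Z>u_l\big)\ge\frac{1-\zeta}{2+\zeta}\,e^{-\zeta/2}\int_{E_l}\beta\,\phi(\beta)\,v\,dt .$$

Let $u=\min\beta$. If two different events of this form occur, then $\pm Z_s\pm Z_t>2u$ somewhere on the corresponding product of compact sets. There the variance of this sum is at most $4-c$. This follows from (R3) for different sets, and from $d\le1$ for opposite signs on the same set. The Borell–TIS inequality [G] says that the supremum of a bounded centered Gaussian process of maximal variance $V$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2V)}$. So each intersection has probability $O(e^{-(1+c)u^2/2})$.

Equicontinuity keeps $\max\beta^2-u^2$ bounded. Hence the intersections are negligible, and the discarded times carry a fraction $O(\zeta)$ of the integral. Apply Bonferroni's inequality and let $\zeta\to0$. ∎

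**Proof of Theorem 2(c).** Put $I=\int_0^{\tau(H)}b\,\phi(b)\,d\tau$. The functions $(b\circ\tau_h)^2$ are uniformly equicontinuous and differ from $(b\circ\tau)^2$ by $o(1)$. Part (b) and Lemma B.2 give $\alpha_{\min}\ge(1-o(1))I$.

Since $\bar\Phi(u)\le\phi(u)/u$, the endpoint terms of each $\alpha_j$ are a fraction $O(1/(hb(0)^2))$ of its integral term. Also $\tau_h(H)+h\to\tau(H)$. Therefore $\sum_{jh\le\tau_h(H)}\alpha_j\sim I$.

Finally, keep $b$ on these blocks and continue it linearly with a very large slope. The asymptotic widths in this experiment do not change. As the slope grows, the budget of the remaining blocks tends to at most $2\bar\Phi(b(0))=o(I)$. Theorem 1 gives $\alpha_{\min}\le(1+o(1))I$. ∎

## Appendix C: The price of drift

**Proof of Theorem 3.**

*Step 1: the correlation.* Both arms have the same quantile $Q_t$ and the same density. So $\rho$ is the correlation of the pooled residual $\mathbf 1\{T\le t\}(\mathbf 1\{X\le Q_t\}-p)$, which has variance $pr\,n(t)$.

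For $s<t$, put $x=\mathbb P(T\le s,X\le Q_t)$. The covariance is $\min\{pn(s),x\}-px\ge0$. Let $e=\mathbb P(X>Q_t\mid s<T\le t)$. Then $x=pn(s)+(e-r)(n(t)-n(s))$, and substitution gives
$$\rho(s,t)=\frac{n(t)-\lambda\,(n(t)-n(s))}{\sqrt{n(s)n(t)}},\qquad\lambda=\max\Big\{\frac er,\frac{1-e}p\Big\}\in\Big[1,\frac1r\Big]. \tag{C.1}$$
With $y=\log(n(t)/n(s))$, it follows that
$$\frac{(e^{-y/2}-pe^{y/2})_+}{r}\le\rho(s,t)\le e^{-y/2}. \tag{C.2}$$
The upper bound is attained without drift. The lower bound is attained by the rising trend, for which $x=\min\{n(s),pn(t)\}$. That experiment is regular, with $Q_t=pt$ and $f_a=1/(2H)$. Slepian's inequality proves (a).

Put $\kappa=(1+p)/r$. The left side of (C.2) is convex in $y$, with value 1 and slope $-\kappa/2$ at zero. Hence $d(s,t)\le\kappa y$ in every experiment considered. Under the rising trend, $Z$ is stationary in $\log t$ and $d\tau=\kappa\,d\log t$.

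*Step 2: CAQ's limit.* With single events, CAQ's variance estimate tends to $pr$ in each arm. By (B.1), its combined half-width is $\{\beta_\alpha(n(t)/n(1))+o_P(1)\}\sigma(t)/\sqrt m$. By (B.2), the central limit theorem and Step 5 of Appendix A, $\sqrt m\hat\Delta_t/\sigma(t)$ converges weakly to $Z$. So $\mathrm{FPR}_\nu(\alpha)$ lies between the probabilities that $|Z_t|$ exceeds, and that it reaches, $\beta_\alpha(n(t)/n(1))$ at some $t$.

*Step 3: small $\alpha$.* Put $L=2\log(1/\alpha)$ and $s=Le^z$. Then
$$\beta_\alpha(s)^2\ge L+\log L+z+e^{-z},$$
and the difference tends to zero locally uniformly in $z$. Thus
$$\frac{\beta_\alpha\,\phi(\beta_\alpha)}{\alpha}\to g(z):=\frac{e^{-(z+e^{-z})/2}}{\sqrt{2\pi}},\qquad\int_{\mathbb R}g=1 .$$
For $L\ge1$ the left side is at most $\sqrt{2+z+e^{-z}}\,g(z)$.

For the upper bound, cut the $z$-axis into intervals of length $\delta\le4/\kappa$. Let $u_j\ge\sqrt L$ be the minimum of $\beta_\alpha$ on interval $j$. Since $d\le\kappa y$, Slepian's inequality and Lemma A.1 give, for every $\nu$,
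$$\mathrm{FPR}_\nu(\alpha)\le\sum_j(\kappa\delta+4/L)\,u_j\phi(u_j).$$
Divide by $\alpha$ and let $\alpha\to0$, using dominated convergence. Then let $\delta\to0$. The limit is $\kappa$.

For the lower bound, take the rising trend with $H=Le^M$. By stationarity, the law of $Z$ on the window $|z|\le M$ does not depend on $\alpha$. Lemma B.2 gives
$$\mathrm{FPR}_\nu(\alpha)\ge(1-o(1))\,\kappa\alpha\int_{-M}^Mg .$$
Letting $M\to\infty$ proves (b).

*Step 4: fixed $\alpha$.* Take the rising trend with $H=40$. By (C.2), the variables $Z_t$ at $t=3p^{-j}\le40$, $j\ge0$, are independent. Their number tends to infinity as $p\to1$, while $\beta_\alpha$ is bounded on $[3,40]$. Hence the false-positive rate tends to one.

For $p=0.99$ there are 258 such times. On $[3,40]$ we have $\beta_{0.05}\le3.155$, and $2\bar\Phi(3.155)>0.0016$. The false-positive rate is therefore at least $1-0.9984^{258}>1/3$. ∎

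## Appendix references

A. Slepian (1962). The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J. 41.

B. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS 6.

C. Klein & Rio (2005). Concentration around the mean for maxima of empirical processes. Ann. Probab. 33.

D. Slepian (1961). First passage time for a particular Gaussian process. Ann. Math. Statist. 32. Zhigljavsky & Noonan (2021). First passage times for Slepian process with linear and piecewise linear barriers. Extremes 24.

E. van der Vaart & Wellner (1996). Weak Convergence and Empirical Processes, Corollary 2.2.8 and Theorem 2.6.4. Springer.

F. van der Vaart (1998). Asymptotic Statistics. Cambridge University Press.

G. Adler & Taylor (2007). Random Fields and Geometry, Theorem 2.1.1. Springer.
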